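# COORDINATING CONVEX SEMIALGEBRAIC AGENTS EXACTLY USING AUGMENTED PRICES AND CLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price-directed methods can coordinate agents described by linear programs exactly, in finitely many rounds. For nonlinear agents, the standard methods only converge. We consider agents with concave objectives and compact, convex feasible sets, described by polynomial inequalities whose form is known to the auctioneer and whose real coefficients are not. We show that an exactly optimal allocation and exact equilibrium prices can be found in a number of rounds polynomial in the size of the description. The bound involves no accuracy parameter, bit length or condition number, and it covers quadratic, second-order cone and semidefinite agents. In each round, agents either report demand and gross profit under an augmented price, or name the moment at which they would enter a clock auction. We prove that rounds of the first kind alone admit no such bound, even with two agents and two resources. Reports are exact real numbers, and we bound the number of rounds, not the auctioneer's computing time.

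## Introduction

A center that allocates shared resources often cannot read the models of the agents it serves. It can only announce prices and observe the responses. When the agents are linear programs (LPs), this is enough. The Dantzig–Wolfe procedure finds the exact system optimum after finitely many announcements [1], and Jennergren's augmented price $p+qR$ induces the agents to choose it [2]. Jose, Harker and Ungar studied the existence of market-clearing augmented prices for agents described by convex nonlinear programs (NLPs) [3]. They left open how such prices can be reached.

Approximate prices can be reached by gradient or cutting-plane methods, with a number of rounds that grows with the required accuracy. Exact methods that use only responses have relied on polyhedral or arithmetic structure. Examples are the ellipsoid method for rational polyhedra [4], the algorithm of Paes Leme and Wong for indivisible goods [5], and Jiang's algorithm for functions with rational minimizers [6]. Dadush, Végh and Zambelli allow polyhedra with real data, at a cost that depends on a condition number [7]. Toledo maximizes piecewise polynomial concave functions exactly, but in fixed dimension and with access to the program that evaluates them [8].

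This paper proves that finite termination extends to all NLP agents with a semialgebraic description of known form, and that the number of rounds is polynomial in the size of that description alone. Besides augmented prices, the center uses a clock, along which it varies the price and an entry fee. An agent answers a clock with one number, its break-even time. This is similar in spirit to the relative-demand queries of Blumrosen and Nisan [9]. We know of no earlier exact procedure for this class whose number of rounds is bounded independently of the coefficients.

Several tools are borrowed. Bounding the number of experiments by the number of unknown parameters is familiar from identification theory [10]. Probing convex sets along rays goes back to Cole and Yap [11]. We also use centerpoint cuts [12] and the separating half-spaces supplied by proximal steps [13]. The main new step, Lemma 5, finds a query whose answer must reduce the dimension of the center's uncertainty.

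We first show by example why posted augmented prices are not enough. We then prove the main theorem, and finally discuss incentives, a lower bound and the limits of the model.

## The Need for a Clock

There are $n$ agents and $m$ resources. The supply $\bar R\in\mathbb R^m$ is known and has positive components. We use the agents of [3], normalized so that inactivity earns nothing.

**Definition 1** (NLP Agent). Agent $j$ has a compact convex set $X^j\subset\mathbb R^{n_j}$ containing $0$, a continuous concave revenue $f_j$, and a continuous, componentwise convex resource usage $R^j:X^j\to\mathbb R^m_+$, with $f_j(0)=0$ and $R^j(0)=0$. Its *gross profit* from a bundle $r\in\mathbb R^m_+$ is

$$v_j(r)=\max\{f_j(x):x\in X^j,\ R^j(x)\le r\}.$$

Its *net profit* under the augmented price $p+qr$ is

$$\pi_j(p,q)=\max_{r\ge0}\ \{v_j(r)-p^Tr-q\|r\|^2\}.\tag{1}$$

□

The function $v_j$ is concave, bounded and upper semicontinuous. For $q>0$ the maximizer $r$ in Eq. 1 is therefore unique, and $\pi_j(\cdot,q)$ is convex with the $1/(2q)$-Lipschitz gradient $-r$. If also $p\ge0$, the agent buys exactly what it uses, as in [3].

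**Definition 2** (Family of Size $N$). A family consists of systems indexed by $\theta\in\mathbb R^k$, where $k+m+n+\sum_jn_j\le N$. For each $j$, the set of tuples $(\theta,x,f_j(x),R^j(x))$ with $x\in X^j$ is given by a Boolean combination of sign conditions on at most $2^N$ real polynomials of degree at most $2^N$. Let $\Theta$ be the set of $\theta$ for which all agents satisfy Definition 1. The center knows the family, but not the true index $\theta^*\in\Theta$. □

For linear, convex quadratic, second-order cone or semidefinite agents, $\theta$ can list all the coefficients. The center then needs to know only the dimensions of the programs, and $N$ is polynomial in those dimensions.

**Definition 3** (Posted Round). The center announces $(p,q)$, where either $q>0$ and $p\in\mathbb R^m$, or $q=0$ and $p\ge0$. Each agent reports a maximizer $r$ of Eq. 1 and its gross profit $v_j(r)$. □

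With $q=0$, these reports are Dantzig–Wolfe bids.

An *equilibrium with slope* $q_0\ge0$ is a tuple $w=(r^1,\dots,r^n,p)$ in which each $r^j$ attains $\pi_j(p,q_0)$ and

$$p\ge0,\qquad \sum_jr^j\le\bar R,\qquad p^T\Big(\bar R-\sum_jr^j\Big)=0.$$

For $q_0>0$ this is the complementarity problem of [3]. An equilibrium allocation maximizes $\sum_j(v_j(r^j)-q_0\|r^j\|^2)$ subject to the supply, so slope zero gives the system optimum. For nonlinear agents, a small positive slope is not an exact substitute.

**Example 1.** Two agents share one unit of a resource, with revenues $4r-r^2$ and $3r-r^2$ on $[0,1]$. At the equilibrium with slope $q_0$, their shares differ by $1/(2+2q_0)$. This is optimal only for $q_0=0$. □

The center may use many different slopes while it searches for the optimum. The next example shows that this freedom does not suffice.

**Example 2.** Let $\phi_0(x)=x/(1+x)$. For $a\ge2$, let $\psi_a$ agree with $\phi_0$ on $[0,a-1]$ and then follow the tangent line $1-2/a+(1+x)/a^2$. Put

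$$\phi_a=\min\{\psi_a,\ \phi_0+1\}.$$

This function is concave and increasing. It equals $\phi_0$ to the left of the *window* $[a-1,2a^2]$ and $\phi_0+1$ to the right of it.

Let $B\ge2a^2$ and $\bar R=(B,2)$. Agent 1 chooses $x\in[0,B]\times[0,3]$, uses $x$, and earns $\min\{3,\phi_a(x_1)+x_2\}$. Agent 2 earns $1/B$ for each unit of Resource 1, up to $B$ units.

The slope of $\phi_a$ is at least $1/a^2>1/B$ until $\phi_a$ reaches the value $1$, which happens at $2a-1$. Every optimal allocation therefore gives Agent 1 exactly $2a-1$ units of Resource 1. □

**Proposition 1.** *The systems of Example 2 belong to one family of fixed size. For every $T$, no deterministic procedure using at most $T$ posted rounds finds an optimal allocation for all of them and all valid reports.*

*Proof.* The systems are semialgebraic in $(a,B)$. Let $a_1=2$, $a_{i+1}=3a_i^2$, $M=2^{T+2}-1$ and $B=2a_M^2$. The windows of $a_1,\dots,a_M$ are more than one unit apart.

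Fix an announcement $(p,q)$. Let $r^-$ and $r^+$ be best responses of Agent 1 when $\phi_a$ is replaced by $\phi_0$ and by $\phi_0+1$, respectively. We claim that they can be chosen with $|r_1^--r_1^+|\le1$.

For $z\in[0,2]$, put

$$W(z)=\max_{r_2\ge0}\{\min(3,z+r_2)-p_2r_2-qr_2^2\}.$$

Then $W'(z)$ is $p_2+2q(3-z)$ truncated to $[0,1]$. The numbers $r_1^\mp$ maximize the functions

$$J_\mp(x)=W\big(\phi(\min(x,B))\big)-p_1x-qx^2,$$

with $\phi=\phi_0$ and $\phi=\phi_0+1$, respectively. Since $0\le\phi_0'\le1$, the difference $J_+-J_-$ is $2q$-Lipschitz. If $q=0$, it is constant and the claim follows. If $q>0$, strong concavity gives $2q|r_1^--r_1^+|^2\le2q|r_1^--r_1^+|$, which again proves the claim.

If the window of $a_i$ lies strictly to the right of $r_1^-$, then $r^-$ is a local, and hence global, best response for $a=a_i$. Its gross profit is the same for all such $i$. The same holds for $r^+$ if the window lies strictly to the left of $r_1^+$. By the claim, at most one window satisfies neither condition.

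Among any $M'$ remaining values of $a$, at least $(M'-1)/2$ therefore admit a common report. After $T$ rounds at least three values remain, and their optimal allocations differ. □

We accordingly give the center one more instrument.

**Definition 4** (Clock Round). The center announces to one agent a slope $q>0$, a price path $p+su$, and an entry fee

$$t(s)=t_0+t_1s-\kappa s^2,\qquad\kappa>0.$$

The agent reports the first time $s\ge0$ at which $\pi_j(p+su,q)\ge t(s)$. □

This is the moment at which the agent would first be willing to enter. It exists because $\pi_j\ge0$ and $t(s)\to-\infty$.

## Conditions for Exact Coordination

Agents answer truthfully and exactly. The center can perform real arithmetic, compare numbers and extract real roots of polynomials. Our main result is the following.

**Theorem 1.** *For every family of size $N$, every supply $\bar R>0$ and every $q_0\ge0$, a deterministic procedure finds an exact equilibrium with slope $q_0$ for all $\theta^*\in\Theta$, using $N^{O(1)}$ posted rounds and at most $nk^2$ clock rounds. The implied constant is absolute. In particular, $q_0=0$ gives an exactly optimal allocation and linear prices that support it.*

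Once the equilibrium with slope zero is known, the schedule $p^Tr+\|r-r^j\|^2$ makes $r^j$ the unique choice of Agent $j$, at cost $p^Tr^j$.

The proof has three parts. We first define a measure of the center's progress. We then solve smooth convex programs exactly by means of ray queries. Finally, we express the coordination problem as a limit of smooth programs and show how to reach that limit in finitely many steps.

Call a set *short* if it is described by sign conditions on $2^{N^{O(1)}}$ polynomials of degree $2^{N^{O(1)}}$ in $N^{O(1)}$ variables. The real coefficients are unrestricted. We need the following standard facts.

**Lemma 1** ([14, 15]).

1. *A formula with $\omega$ quantifier blocks, $\nu$ variables and $\sigma$ polynomials of degree at most $\delta$, where $\nu,\sigma,\delta\ge2$, has a computable quantifier-free equivalent. The number and degrees of its polynomials are at most $(\sigma\delta)^{\nu^{O(\omega)}}$.*
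2. *A semialgebraic set has dimension at least $D$ if and only if its projection on some $D$ coordinates has nonempty interior.*
3. *If a semialgebraic map from $E$ onto $C$ has all fibers of dimension $D$, then $\dim E=\dim C+D$. If the fibers have dimension at most $D$, then $\dim E\le\dim C+D$.*
4. *A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.*
5. *Given two short planar sets of dimension at most one, there are $2^{N^{O(1)}}$ critical heights with the following property. Between consecutive critical heights, the union of the sets consists of $2^{N^{O(1)}}$ disjoint arcs, each the graph of an analytic function of height on the whole interval. Each arc is contained in, or disjoint from, each of the two sets.*

□

Thus a bounded number of projections, complements, and unions or intersections of $2^{N^{O(1)}}$ sets preserves shortness. In particular, $\Theta$ and the graphs of the $\pi_j$ are short. A finite short set has $2^{N^{O(1)}}$ points, as projection on each coordinate shows.

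The center maintains a set $V\subseteq\Theta$ containing $\theta^*$. For a short set $A\subseteq\Theta\times\mathbb R^l$, write $A_\theta$ for its fiber over $\theta$ and define

$$P(A)=\big\{z:\ \dim\{\theta\in V:z\in A_\theta\}=\dim V\big\}.$$

We call the points of $P(A)$ *predicted*. Every predicted point lies in some $A_\theta$, and $P(A\cup A')=P(A)\cup P(A')$.

A *surprise* occurs when the center learns that $z\in A_{\theta^*}$ for some $z\notin P(A)$. It then replaces $V$ by $\{\theta\in V:z\in A_\theta\}$. This is the only way in which $V$ changes. Each surprise lowers $\dim V$, so **there are at most $k$ surprises**.

Every set $A$ below is obtained from the family by a bounded number of the operations just listed. Earlier reports enter its description only as coefficients. Hence $V$, which is cut out by at most $k$ such conditions, stays short with a uniform exponent.

**Lemma 2.** *The set $P(A)$ is short. For every nonempty semialgebraic $C\subseteq P(A)$, some $\theta\in V$ satisfies $\dim(C\cap A_\theta)=\dim C$. In particular, $\dim P(A)\le\max_{\theta\in V}\dim A_\theta$.*

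*Proof.* Shortness follows from parts 1 and 2 of Lemma 1, by taking a union over at most $2^k$ coordinate projections.

Let $E=\{(\theta,z)\in V\times C:z\in A_\theta\}$. Projecting to $C$ gives $\dim E=\dim C+\dim V$. Projecting to $V$ gives $\dim E\le\dim V+\max_\theta\dim(C\cap A_\theta)$. The claim follows by comparing the two. □

So a problem with at most one solution for each $\theta$ has only $2^{N^{O(1)}}$ predicted solutions. The next lemma lets us search such a list quickly.

**Lemma 3** (see [12]). *Let $C\subset\mathbb R^d$ be finite. Suppose that a test at any $z\in\operatorname{conv}C$ either succeeds or returns a closed half-space containing $z$. Then $O(d\log(2+|C|))$ tests suffice to obtain a success or to cover $C$ by returned half-spaces.*

*Proof.* By the centerpoint theorem, the convex hull of the uncovered points contains a point $z$ such that every closed half-space containing $z$ contains at least a fraction $1/(d+1)$ of them. Test at $z$ and repeat. □

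We now turn to smooth programs. The following result does not refer to agents.

**Proposition 2.** *Let $g_{1,\theta},\dots,g_{l,\theta}:\mathbb R^d\to\mathbb R$, with $d,l\le N^{O(1)}$, have short graphs as functions of $(\theta,y)$. Suppose that for every $\theta\in\Theta$ they are strictly convex and have Lipschitz gradients with a known constant. Suppose also that the sets*

$$K_\theta=\{y:g_{i,\theta}(y)\le0\text{ for all }i\}$$

*lie in a common ball. Write $g_i$ and $K$ for the true data. The center knows a strictly feasible point of $K$ and may make two kinds of query:*

- *a point query, which returns all $g_i(y)$ and $\nabla g_i(y)$ at a chosen $y$;*
- *a ray query, which returns the last point of $K$ on a chosen ray starting in its interior.*

*Then the exact minimizer over $K$ of any nonzero linear function can be found with $N^{O(1)}$ point queries and at most $k$ ray queries.*

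A *slice problem* consists of a known point $o\in\operatorname{int}K$, a linear subspace $L$, and a linear function $c^Ty$ that is not identically zero on $L$. It asks for the minimizer of $c^Ty$ on $K\cap(o+L)$. Its dimension is $\dim L$.

By strict convexity, the open segment between two distinct points of $K_\theta$ is strictly feasible. Hence the same problem, posed for any $\theta$, has at most one solution. Its *predicted solutions* are the points of $P(A)$, where $A_\theta$ is that solution set.

**Lemma 4.** *With $N^{O(1)}$ point queries, the center can either solve a slice problem or establish that its solution is not predicted.*

*Proof.* Apply Lemma 3 to the predicted solutions. To test $z\in o+L$, make a point query.

If some $g_i(z)>0$, return the half-space $\{y:\nabla g_i(z)^T(y-z)\ge0\}$, which misses $K$. Otherwise check the Karush–Kuhn–Tucker (KKT) conditions for the slice problem at $z$. They are necessary and sufficient because $o$ is strictly feasible. If they hold, the test succeeds. If they fail, return $\{y:c^Ty\ge c^Tz\}$.

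No returned half-space contains the true solution. If these half-spaces cover the predicted solutions, the true solution is therefore not predicted. □

The next lemma is the heart of the argument.

**Lemma 5.** *Suppose that the solution of a slice problem with $\dim L\ge2$ is known not to be predicted. With $N^{O(1)}$ point queries, the center obtains either a surprise or a slice problem of dimension $\dim L-1$ whose solution is known not to be predicted.*

*Proof.* Choose $b$ so that $\varphi(y)=(b^Ty,c^Ty)$ maps $L$ onto $\mathbb R^2$, and call the second coordinate *height*. Put

$$S_\theta=\varphi\big(K_\theta\cap(o+L)\big),\qquad S=S_{\theta^*}.$$

Each $S_\theta$ is empty, a point, or a strictly convex compact body. The point $\varphi(o)$ is interior to $S$.

*Shots.* Let $o'\in(o+L)\cap\operatorname{int}K$ be known, and let $e\in\mathbb R^2$ be nonzero. To find where the ray from $\varphi(o')$ in direction $e$ exits $S$, one minimizes $-e^T\varphi(y)$ on $K\cap(o'+L')$, where

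$$L'=\{y\in L:\varphi(y)\in\mathbb Re\}.$$

This is a slice problem of dimension $\dim L-1$. We call it a *shot*, and we attempt each shot by Lemma 4. If the solution of any shot turns out not to be predicted, we are done. We may therefore assume that every shot returns its exit point, together with a preimage in $K$. It remains to produce a surprise with $N^{O(1)}$ shots.

*The predicted boundary.* Let $A^-_\theta$ and $A^+_\theta$ be the sets of left and right endpoints of the horizontal sections of $S_\theta$. They are the graphs of a convex and a concave function of height, respectively. By strict convexity, their union is $\partial S_\theta$.

Put $Z^\pm=P(A^\pm)$. By Lemma 2, these bounded sets are short and have dimension at most one. Decompose them into arcs by Lemma 1.

Every arc of $Z^-$ is the graph of a convex function. Indeed, by Lemma 2, each of its subarcs contains a smaller subarc lying in some $A^-_\theta$. Its second derivative is thus nonnegative on a dense set, and hence everywhere. Likewise, every arc of $Z^+$ is the graph of a concave function.

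A *channel* is the open region between two adjacent arcs over the same interval of heights, where the left arc lies in $Z^-$ and the right arc lies in $Z^+$. A channel is convex and misses $Z^-\cup Z^+$. For each channel, choose a point of its closure at the lower end of its interval of heights, and call this point its *foot*. There are $2^{N^{O(1)}}$ feet.

*Step 1: reach the level of the lowest feasible foot.* Consider the rays from $\varphi(o)$ through all feet strictly below it, together with the ray pointing straight down. Order the distinct rays by angle, and let $h_1,h_2,\dots$ be the heights of their exit points.

If $i<i'<i''$, then ray $i'$ crosses the open segment between exits $i$ and $i''$. This segment lies in the interior of $S$, so $h_{i'}<\max(h_i,h_{i''})$. Comparing two neighboring exits therefore shows on which side a lowest exit lies. Binary search finds a lowest exit $z$ with $N^{O(1)}$ shots.

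No foot strictly below $z$ belongs to $S$, since the exit along its ray would then be lower than $z$.

*Step 2: go strictly lower.* Make a point query at the known preimage $y$ of $z$. If $y$ satisfies the KKT conditions of the original slice problem, the center has learned a solution that is not predicted. This is a surprise.

Otherwise, Gordan's theorem and strict feasibility give a direction in $L$ along which $c^Ty$ and every active $g_i$ have negative derivative. Using the Lipschitz constant, the center takes a sufficiently small step in this direction. It obtains $o'\in(o+L)\cap\operatorname{int}K$ whose height is below that of $z$ and is not critical.

*Step 3: enter a channel.* Shoot horizontally from $\varphi(o')$ in both directions. If the left exit is not in $Z^-$, or the right exit is not in $Z^+$, there is a surprise.

Otherwise, move right from the left exit until first meeting another arc that lies in $Z^+$. This happens no later than the right exit. The preceding arc either passes through the left exit or does not lie in $Z^+$. In both cases it lies in $Z^-$, so these two arcs bound a channel.

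Choose a point of this channel strictly between the two exits. The corresponding convex combination of their preimages is a known interior point of $K$.

*Step 4: shoot along the channel.* Shoot from this point toward the channel's foot. The foot is strictly below $z$, so it is outside $S$ by Step 1. The ray therefore exits $S$ before reaching the foot. Since the channel is open and convex, the exit point lies in the channel.

The center has now found a point of $A^-_{\theta^*}\cup A^+_{\theta^*}$ outside $Z^-\cup Z^+=P(A^-\cup A^+)$. This is a surprise. □

*Proof of Proposition 2.* Start with $V=\Theta$ and apply Lemma 4 with $L=\mathbb R^d$. If this solves the problem, stop.

Otherwise apply Lemma 5 repeatedly. After at most $d-1$ applications, we have either a surprise or a one-dimensional slice problem whose solution is not predicted. In the second case, one ray query reveals that solution, which is again a surprise.

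Update $V$ and start over with $L=\mathbb R^d$. There are at most $k$ restarts, and each ray query causes one. □

We now return to the agents. One posted round with $p=0$ and $q=0$ reveals $U=\max_j\max f_j$. Restrict $\Theta$ to the systems in which every $f_j\le U$. Below, the constants in $O(\epsilon)$ can be computed by the center and hold for all $\theta\in\Theta$.

For $\epsilon>0$ and $y=(p,t)\in\mathbb R^m\times\mathbb R^n$, consider the following smoothed dual of the center's problem:

$$\begin{array}{lll}\text{Minimize}&\bar R^Tp+\sum_jt_j\\ \text{subject to}&\pi_j(p,q_0+\epsilon)-t_j+\epsilon\|y\|^2\le0,&j=1,\dots,n,\\ &-p_i+\epsilon\|y\|^2\le0,&i=1,\dots,m.\end{array}\tag{2}$$

**Lemma 6.** *There is a known $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$ and every $\theta\in\Theta$, Eq. 2 has a unique solution. Let $w_\theta(\epsilon)=(r^1,\dots,r^n,p)$ consist of its price and the demands at $(p,q_0+\epsilon)$. These tuples are uniformly bounded and satisfy*

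$$p\ge0,\qquad\sum_jr^j\le\bar R+O(\epsilon),\qquad p^T\Big(\bar R-\sum_jr^j\Big)=O(\epsilon).\tag{3}$$

*For any such $\epsilon$, the center can find $w_{\theta^*}(\epsilon)$ exactly with $N^{O(1)}$ posted rounds and at most $nk$ clock rounds.*

*Proof.* Let $o$ be the point with all $p_i=1$ and all $t_j=U+1$. Put

$$\Gamma=\frac{\|\bar R\|_1+n(U+1)}{\min(1,\min_i\bar R_i)},\qquad\epsilon_0=\min\Big(\frac1{\|o\|^2},\frac1{4\Gamma}\Big).$$

Since $0\le\pi_j\le U$ when $p\ge0$, the point $o$ is strictly feasible. Every feasible $y$ is nonnegative and has $\|y\|\le1/\epsilon$. The constraints are strictly convex, so there is a unique solution. Comparing its objective value with that of $o$ gives $\|y\|_1\le\Gamma$.

Let $\alpha_j,\beta_i\ge0$ be KKT multipliers for the two groups of constraints, and let $\Lambda$ be their total. Stationarity reads

$$\alpha_j=1+2\epsilon\Lambda t_j,\qquad\sum_j\alpha_jr^j+\beta=\bar R+2\epsilon\Lambda p.$$

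Adding components gives $\Lambda\le n+\|\bar R\|_1+2\epsilon\Lambda\Gamma$, so $\Lambda\le2(n+\|\bar R\|_1)$. Thus $1\le\alpha_j\le1+O(\epsilon)$, the $r^j$ are bounded, and $\bar R-\sum_jr^j=\beta+O(\epsilon)$. Complementary slackness gives $p^T\beta=\epsilon\|y\|^2\sum_i\beta_i=O(\epsilon)$. This proves Eq. 3.

For fixed $\epsilon$, Eq. 2 satisfies the hypotheses of Proposition 2. A point query is one posted round. For a ray $y+se$ with $e=(u,\tau)$, offer Agent $j$ the clock with slope $q_0+\epsilon$, price $p+su$ and fee

$$t_j+s\tau_j-\epsilon\|y+se\|^2.$$

Its report is the time at which the $j$th constraint becomes active. The center knows the other $m$ constraints, so $n$ clock rounds answer the ray query. A final posted round supplies the demands. □

The number of rounds in Lemma 6 does not depend on $\epsilon$. To pass to $\epsilon=0$, we need a test for proposed equilibria.

**Lemma 7.** *Given $w=(r^1,\dots,r^n,p)$ with $p\ge0$, the center can use $n$ posted rounds either to verify that $w$ is an equilibrium with slope $q_0$, or to find an affine function $\ell$ and a number $\gamma_\ell$ such that*

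$$\ell(w)>0,\qquad\ell(w_{\theta^*}(\epsilon))\le\gamma_\ell\,\epsilon\quad\text{for all }0<\epsilon<\epsilon_0.$$

*Proof.* Let $\hat r^j$ be Agent $j$'s response to the announcement $(p-r^j,\ q_0+\frac12)$. Then $\sigma^j=p+\hat r^j-r^j$ is a supergradient of $v_j-q_0\|\cdot\|^2$ at $\hat r^j$. Put

$$\Delta=\sum_j\hat r^j-\bar R,\qquad\hat p=(p+\Delta/n)_+ .$$

If $\hat p=p$ and $\hat r^j=r^j$ for all $j$, then $w$ is an equilibrium. Otherwise define, for $\tilde w=(\tilde r^1,\dots,\tilde r^n,\tilde p)$,

$$\ell(\tilde w)=\sum_j(\hat p-\sigma^j)^T(\tilde r^j-\hat r^j)-\Delta^T(\tilde p-\hat p).$$

Because $\hat p$ is a projection on the nonnegative orthant and $p\ge0$, we have $-\Delta^T(p-\hat p)\ge n\|p-\hat p\|^2$. Hence

$$\ell(w)\ge\sum_j\Big(\|r^j-\hat r^j\|^2-\|r^j-\hat r^j\|\,\|p-\hat p\|+\|p-\hat p\|^2\Big)>0.$$

Now take $\tilde w=w_{\theta^*}(\epsilon)$. Then $\tilde p+2\epsilon\tilde r^j$ is a supergradient of $v_j-q_0\|\cdot\|^2$ at $\tilde r^j$. Concavity gives

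$$(\tilde p+2\epsilon\tilde r^j-\sigma^j)^T(\tilde r^j-\hat r^j)\le0.$$

Substituting this into $\ell$ and using boundedness yields

$$\ell(\tilde w)\le(\hat p-\tilde p)^T\Big(\sum_j\tilde r^j-\bar R\Big)+O(\epsilon).$$

By Eq. 3 and $\hat p\ge0$, the right side is at most a known multiple of $\epsilon$. □

*Proof of Theorem 1.* The center maintains a set $V$, initially $\Theta$. This set is separate from those used inside calls to Lemma 6. Let

$$A_\theta=\{(\epsilon,w_\theta(\epsilon)):0<\epsilon<\epsilon_0\},\qquad Z=P(A).$$

The set $Z$ is short and bounded, and has dimension at most one. By part 4 of Lemma 1, the short set

$$C=\{w:(0,w)\in\overline Z\}$$

is finite. All its points have $p\ge0$.

Apply Lemma 3 to $C$ with the test of Lemma 7, returning the half-space $\{\tilde w:\ell(\tilde w)\ge\ell(w)\}$ when the test fails at $w$. This takes $N^{O(1)}$ posted rounds. If a test succeeds, stop.

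Otherwise, every point of $C$ makes one of the collected functions $\ell$ positive. Consider

$$Z'=\{(\epsilon,w)\in Z:\ \ell(w)\le\gamma_\ell\,\epsilon\text{ for every collected }\ell\}.$$

If $Z'$ had points with $\epsilon\to0$, boundedness would give a point of $C$ at which every collected $\ell$ is nonpositive. This is impossible. So some $\epsilon\in(0,\epsilon_0)$ is not the first coordinate of any point of $Z'$. The center finds such an $\epsilon$ by quantifier elimination, without consulting the agents.

It then computes $w_{\theta^*}(\epsilon)$ by Lemma 6. The pair $(\epsilon,w_{\theta^*}(\epsilon))$ satisfies all the collected inequalities but is not in $Z'$. It is therefore not in $Z$, and we have a surprise. Update $V$ and repeat.

There are at most $k$ surprises, so a test succeeds within $k+1$ passes. Lemma 6 is called at most $k$ times, which gives the stated numbers of rounds. □

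## Discussion

**Why the Bound Is Polynomial.** Nested search, as in [8], solves a problem in dimension $d$ by solving several problems in dimension $d-1$, and these costs multiply. Lemma 5 only checks whether each smaller problem has a predicted solution. At the first one that does not, it abandons the larger problem. The search thus follows one branch of the recursion, and the costs add. Each branch ends in a surprise, and there are at most $k$ of those.

**A Clock as a Posted Schedule.** Answering a clock amounts to solving one convex program. In fact, for risk-neutral agents, the clock can be replaced by a posted schedule for lotteries.

Let $G(s)=\pi_j(p+su,q)-t(s)$. All our clocks have $G(0)<0$, and one posted round reveals this value. Put $\lambda=\sqrt{\kappa|G(0)|}$. Offer the bundle $r$ with probability $\tau\in(0,1]$ for the payment

$$\tau\big(t_0+p^Tr+q\|r\|^2\big)+\frac{\big(\tau(t_1+u^Tr)+\lambda\big)^2}{4\kappa\tau}.$$

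This payment is convex in $(\tau,\tau r)$. The agent's expected payoff equals

$$\min_{s\in\mathbb R}\Big\{\tau\big[v_j(r)-(p+su)^Tr-q\|r\|^2-t(s)\big]-\lambda s\Big\}.$$

Let $s^*$ be the entry time. The payoff is at most $-\lambda s^*$, with equality exactly when $r$ is the demand at time $s^*$ and $\tau=\lambda/G'(s^*)$. This probability is admissible, because strong convexity gives $G'(s^*)\ge|G(0)|/s^*+\kappa s^*\ge2\lambda$. The agent's choice then reveals

$$s^*=\frac{t_1+u^Tr+\lambda/\tau}{2\kappa}.$$

**Truthful Reporting.** The authors of [3] also ask that coordination be incentive compatible. Exactness matters here, since Clarke–Groves payments can lose their incentive properties when the allocation is only approximately optimal [16].

Run the procedure with $q_0=0$ for the whole system and for each system with one agent removed. The final test of each run reveals the gross profits at its allocation. Let $W$ be the optimal total gross profit, and $W_{-j}$ the optimum without Agent $j$. Charge Agent $j$ the usual amount $W_{-j}-\sum_{i\ne j}v_i(r^i)$. If any run fails to pass a final test within its round limit, allocate nothing and charge nothing.

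Suppose that the other agents are truthful. Whatever Agent $j$ reports, the allocation is feasible, so its gross profit minus its payment is at most $W-W_{-j}$. Truthful reporting attains this amount. Truthfulness is thus an exact ex post equilibrium of an auction with $N^{O(1)}$ rounds.

**How Many Rounds Are Necessary.** The dependence on the size of the description cannot be removed.

**Proposition 3.** *For each $k\ge5$ there is a family of size $O(k)$, with two agents and one resource, for which every deterministic procedure that finds an exactly optimal allocation needs at least $k/2-2$ posted or clock rounds in the worst case.*

*Proof.* Let the supply be one, and let both agents have $X^j=[0,1]$ and $R^j(x)=x$. Agent 2 earns $\sqrt x$. Agent 1 earns an unknown polynomial $f$ of degree at most $k$ with $f(0)=0$. Restrict attention to the open set of $f$ with $f'>1/2$ and $f''<0$ on $[0,1]$. The optimal share $x^*\in(0,1)$ of Agent 1 solves

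$$f'(x^*)=\frac1{2\sqrt{1-x^*}}.\tag{4}$$

An adversary maintains a nonempty, relatively open set of polynomials having prescribed values and derivatives on a finite set $Y$. Initially $Y=\{0,1\}$, and no point of $Y$ ever satisfies Eq. 4. While $2|Y|+2\le k+1$, Hermite interpolation shows that the possible pairs $(x^*,f(x^*))$ include an open subset of the plane.

Consider the next round. Let $x$ be Agent 1's activity level at the posted price or at the entry time. Nearby polynomials with the same value and derivative at $x$ admit the same report.

Suppose that $x=x^*$. For a posted round, a clock with $u=0$, or entry at time zero, we have $f'(x^*)=p+2qx^*$. By Eq. 4, this leaves at most two values of $x^*$. In the remaining case,

$$f'(x^*)=p+su+2qx^*,\qquad f(x^*)=t(s)+(p+su)x^*+q(x^*)^2.$$

Together with Eq. 4, these make $f(x^*)$ a fixed continuous function of $x^*$. Two lines and a graph contain no open set, so the adversary can choose $f$ with $x\ne x^*$. It answers according to $f$, adds $x$ to $Y$, and keeps a neighborhood of $f$.

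After $T\le(k-5)/2$ rounds we have $|Y|\le T+2$, so $x^*$ is still undetermined. □

**Limits of the Result.** The center manipulates exponentially long lists, and we make no claim of polynomial running time. Its tests use exact equality, so the proof does not cover rounded or noisy reports. Proposition 1 concerns augmented prices with a scalar slope. We do not know whether posted schedules $p^Tr+r^TQr$ with a full matrix $Q$ would suffice without clocks or lotteries.

## Conclusion

Exact price-directed coordination does not require polyhedral agents. In the real-number model, it is enough that the agents' convex programs be semialgebraic and of known form. Augmented prices and break-even reports then identify an optimal allocation and its supporting prices in polynomially many rounds, however degenerate or badly conditioned the programs are. Posted augmented prices alone admit no bound that depends only on the size of the description.
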